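# A Short Proof of the CVaR Regret Bound for Cooperative Stackelberg Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Stackelberg-factorized CVaR-UCB has regret $\widetilde O(\sqrt{ABK/\tau})$. The existing analysis quotes a concentration theorem for empirical CVaR. Ours needs only the classical Bernstein inequality, applied to a shortfall that has been scaled down to have mean at most $\tau$. For the same algorithm and confidence level, it lowers the leading constant and removes both lower-order terms. We also give a brief proof of the matching lower bound and correct the scope of its spectral version.

## 1. Introduction

When a leader and a follower share a reward and both want to avoid rare bad outcomes, a natural objective is the conditional value-at-risk (CVaR) at a small level $\tau$. The paper *Tail-Risk-Aware Learning in Cooperative Stackelberg Bandits* (Anonymous, 2026), called the source below, gives an optimistic algorithm for this problem. Its main guarantee, Theorem 10, concerns $A$ leader actions, $B$ follower actions and $K$ rounds. It states that, with probability at least $1-\delta$,

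$$
\mathrm{Reg}_\tau(K)\le \frac{2K\varepsilon}{\tau}+2\sqrt{\frac{10ABKL}{\tau}}+16\frac{ABL(1+\log K)}{\tau}+25ABL, \tag{1}
$$

where $\varepsilon$ is a grid width and $L$ is a logarithmic factor.

The hard part is to show that CVaR is not overestimated. The estimate is a maximum over budgets $c$, and the exploration bonus is sized for a shortfall $(c-R)^+$ of variance at most $\tau$. That variance bound holds at the best budget but can fail at others. Earlier proofs handle this with empirical quantiles, duality, or a variance bound at the budget selected by the data.

We use monotonicity instead. Ruling out overestimation requires only a lower bound on the empirical shortfall, so we may shrink the shortfall before applying Bernstein's inequality. Shrinking its mean to $\tau$ gives the required variance, and the definition of CVaR shows that a mean of $\tau$ is still large enough. One lemma then yields

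$$
\mathrm{Reg}_\tau(K)\le \frac{2K\varepsilon}{\tau}+5\sqrt{\frac{ABKL}{\tau}}.
$$

Since $5<2\sqrt{10}$, this implies (1) for all values of the parameters. The whole proof is in Appendix B.

## 2. Model

The action sets $\mathcal A$ and $\mathcal B$ have sizes $A$ and $B$. In round $k$, the leader plays $a_k$, and the follower sees it and answers with $b_k$. The pair $x_k=(a_k,b_k)$ produces a fresh reward from an unknown law $\nu(x_k)$ on $[0,1]$. Both agents then see the pair and the reward.

Fix $\tau\in(0,1]$. For a pair $x$, the mean shortfall and the CVaR (Rockafellar and Uryasev, 2000) are

$$
\mu(c,x)=\mathbb E_{R\sim\nu(x)}[(c-R)^+],\qquad u(x)=\max_{c\in[0,1]}\Big\{c-\frac{\mu(c,x)}{\tau}\Big\}. \tag{2}
$$

The expression in braces is at most $1$ and vanishes at $c=0$, so $0\le u(x)\le1$. Let $x^\star$ maximize $u$, and let $T_x$ count the plays of $x$ in the $K$ rounds. The regret is

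$$
\mathrm{Reg}_\tau(K)=\sum_x T_x\Delta(x),\qquad \Delta(x)=u(x^\star)-u(x)\in[0,1].
$$

Spectral utilities enter only in the lower bound. A spectrum is a bounded probability density $\phi$ on $[0,1]$, and we write $C_\phi=\|\phi\|_\infty$. It assigns utility $\int_0^1\phi(t)F^{-1}(t)\,dt$ to a law with quantile function $F^{-1}$. The corresponding regret is $\mathrm{Reg}_\phi$. The spectrum of CVaR is $\tau^{-1}\mathbb I\{t\le\tau\}$.

## 3. Lower Bound

We include the converse so that both sides of the minimax rate are proved here. Its proof is the standard change of measure of Auer et al. (2002b), with Bernoulli rewards of the kind used by Wang et al. (2023) and the source.

**Theorem 1 (spectral lower bound)** *Let $q\in(0,1]$, suppose $\phi\ge h\ge0$ on $(0,q)$, and let $K\ge(AB-1)/(6q)$. Every algorithm has an instance with Bernoulli rewards on which*

$$
\mathbb E[\mathrm{Reg}_\phi(K)]\ge\frac h{24}\sqrt{K(AB-1)q}.
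$$

Taking $q=\tau$ and $h=1/\tau$ gives the source's Corollary 3, with $1/24$ in place of $1/(40e)$.

**Corollary 2 (CVaR lower bound)** *If $K\ge(AB-1)/(6\tau)$, every algorithm has an instance on which*

$$
\mathbb E[\mathrm{Reg}_\tau(K)]\ge\frac1{24}\sqrt{\frac{K(AB-1)}{\tau}}.
$$

The source's Theorem 2 asserts the bound $\frac{C_\phi}{40e}\sqrt{K(AB-1)q}$ at a point $q$ where $\phi$ is nearly maximal. For risk-averse spectra, meaning nonincreasing ones, Theorem 1 implies this as soon as $\phi(q)\ge C_\phi/4$.

For arbitrary bounded spectra the assertion is false. Fix $AB\ge2$ and $K\ge AB$, and let $\phi$ be uniform on an interval of length $w$ centered at $q=1/2$. The asserted bound diverges as $w\to0$, whereas regret never exceeds $K$.

## 4. Decentralized CVaR-UCB

We restate the source's algorithm, indexing its statistics by sample size rather than by round. Fix $\delta\in(0,1)$ and a finite $\varepsilon$-net $\mathcal C_\varepsilon\subset[0,1]$ of $[0,1]$, and put

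$$
L=\log\frac{2ABK|\mathcal C_\varepsilon|}{\delta},\qquad \beta_n=\sqrt{\frac{2\tau L}{n}}+\frac{2L}{3n}.
$$

As usual, we draw independent i.i.d. sequences $R_1(x),R_2(x),\dots\sim\nu(x)$ in advance and let the $n$th play of $x$ reveal $R_n(x)$. Define

$$
\widehat\mu_n(c,x)=\frac1n\sum_{i=1}^n\big(c-R_i(x)\big)^+,\qquad \widehat\psi_n(c,x)=c-\frac{\widehat\mu_n(c,x)}{\tau}.
$$

After $n$ plays, the index of $x$ is

$$
I_n(x)=\min\Big\{1,\ \max_{c\in\mathcal C_\varepsilon}\widehat\psi_n(c,x)+\frac{\beta_n+2\varepsilon}{\tau}\Big\}. \tag{3}
$$

This is the source's $U_k(a,b)$ when $x=(a,b)$ and $n=N_k(a,b)$.

**Algorithm 1: Stackelberg-Factorized CVaR-UCB (Anonymous, 2026)**

1. Initialize by playing every pair once.
2. In each later round, both agents form the $A\times B$ table of current indices (3). The leader picks a row whose largest entry is maximal. The follower picks a largest entry in that row.

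After initialization, the pair played therefore has the largest index in the table.

**Lemma 3 (index accuracy)** *With probability at least $1-\delta$, every pair $x$ and every $1\le n\le K$ satisfy*

$$
u(x)\le I_n(x)\le u(x)+\frac{2\beta_n+2\varepsilon}{\tau}.
$$

**Theorem 4 (upper bound)** *For arbitrary reward laws on $[0,1]$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathrm{Reg}_\tau(K)\le\frac{2K\varepsilon}{\tau}+5\sqrt{\frac{ABKL}{\tau}},
$$

*and hence (1). For $\varepsilon=1/K$ and the grid $\{0,1/K,\dots,1\}$, on the same event,*

$$
\mathrm{Reg}_\tau(K)\le7\sqrt{\frac{ABKL}{\tau}}=\widetilde O\Big(\sqrt{\frac{ABK}{\tau}}\Big).
$$

**Relation to prior work.** The closest analysis is that of Wang et al. (2023) for single-agent bandits. They introduced a Bernstein bonus of this form and proved optimism at the population-optimal budget. They control overestimation by a separate CVaR concentration theorem, proved in their Appendix C through a quantile integral formula and order statistics. The source follows the same plan in six lemmas, one of which (Lemma 6) quotes such a theorem without proving it. Earlier deviation bounds are due to Brown (2007) and Wang and Gao (2010). Mhammedi et al. (2020) reduce CVaR estimation to mean estimation using an optimal dual density and an auxiliary estimator.

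Two recent papers avoid quantiles. Mansouri (2026, Lemma 4.1) and Chen (2026, Lemma 3.1) both use the fact that optimality of a budget bounds its mean shortfall by $\tau$, as we do for optimism. For the harder direction, both work at the budget selected by the data. Mansouri needs a relative Bernstein inequality that is uniform over all thresholds and is proved separately, and the resulting constants are unspecified. Chen, working in reinforcement learning, bounds the variance by $\tau$ plus an estimation error and then controls that error with bounds from Wang et al. (2023).

Our scaling step replaces these arguments by one chain of inequalities at a fixed budget, (6) below. It is a form of the folklore observation that a lower-tail Chernoff bound needs only a lower bound on the mean. Bounding a gap at the last play is standard for UCB (cf. Auer et al., 2002a). Absorbing the $1/n$ term through boundedness is also standard, and appears in Mansouri's lemma.

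## 5. Numerical Illustration

A two-point law shows what the scaling does. Let $R$ be a fair Bernoulli variable and let $\tau=0.01$, so that $u=0$. At budget $c=1$, the shortfall has mean $0.5$ and variance $0.25$. This is 25 times the variance that $\beta_n$ is sized for.

However, the inequality we need, $\widehat\psi_n(1)\le u+\beta_n/\tau$, says only that $\widehat\mu_n(1)\ge0.01-\beta_n$. Multiplying the shortfall by $0.02$ gives a smaller variable with mean $0.01$ and variance below $\tau$. Bernstein's inequality for that variable gives the required bound.

## 6. Discussion

The upper bound rests on definition (2), Bernstein's inequality, a union bound and Cauchy–Schwarz. No quantile is used, so atoms need no special treatment, and Lemma 3 holds from the first sample.

The union bound over the grid costs $\log|\mathcal C_\varepsilon|$, which the CVaR concentration theorems cited above avoid. This loses nothing here, because the algorithm and the bound (1) already include that term in $L$.

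## Appendix A. Lower-Bound Proof

### A.1. Proof of Theorem 1

The claim is trivial if $AB=1$, so assume $AB\ge2$. Put $\eta=\frac16\sqrt{(AB-1)q/K}$. The condition on $K$ gives $\eta\le q/\sqrt6<q/2$.

A Bernoulli reward that equals $0$ with probability $p$ has utility $\int_p^1\phi$. Let $\mathbb P_0$ be the law of the history when every pair has $p=q/2+\eta$, and choose a pair $x$ with $\mathbb E_0T_x\le K/(AB)$. Let $\mathbb P_1$ be the law when this pair alone is changed to $p=q/2$. In the second instance, every other pair has gap $\int_{q/2}^{q/2+\eta}\phi\ge h\eta$.

The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Lemma 15.1),

$$
\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\mathbb E_0[T_x]\;\mathrm{kl}\Big(\frac q2+\eta,\frac q2\Big)\le\frac K{AB}\cdot\frac{4\eta^2}{q}\le\frac19.
$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds the total variation distance by $1/4$. Since $T_x/K\in[0,1]$, it follows that $\mathbb E_1[T_x/K]\le\frac12+\frac14$. Therefore

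$$
\mathbb E_1[\mathrm{Reg}_\phi(K)]\ge\frac{h\eta K}{4}=\frac h{24}\sqrt{K(AB-1)q}.\qquad\blacksquare
$$

## Appendix B. Upper-Bound Proofs

We use the classical Bernstein inequality (Boucheron et al., 2013, Chapter 2). If $\bar Y$ is the average of $n$ i.i.d. copies of $Y\in[0,1]$ and $\mathrm{Var}(Y)\le\tau$, then for $t>0$ and either choice of sign,

$$
\Pr\big(\pm(\bar Y-\mathbb EY)>t\big)\le\exp\Big(-\frac{nt^2}{2\tau+2t/3}\Big).
$$

Any $Y\in[0,1]$ has $\mathrm{Var}(Y)\le\mathbb EY$. Also, $\beta_n^2=\beta_n\sqrt{2\tau L/n}+2L\beta_n/(3n)\ge(2\tau+2\beta_n/3)L/n$. Hence

$$
Y\in[0,1],\quad\mathbb EY\le\tau\quad\Longrightarrow\quad\Pr\big(\pm(\bar Y-\mathbb EY)>\beta_n\big)\le e^{-L}. \tag{4}
$$

### B.1. Proof of Lemma 3

Fix $x$ and $n$, and drop $x$ from the notation. Definition (2), together with $c-u\le1$, gives

$$
\tau(c-u)\le\min\{\mu(c),\tau\}\qquad\text{for all }c\in[0,1]. \tag{5}
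$$

*Overestimation.* Fix $c\in\mathcal C_\varepsilon$, and choose a nonrandom $\theta\in[0,1]$ with $\theta\mu(c)=\min\{\mu(c),\tau\}$. Apply (4) to $Y=\theta(c-R)^+$ and then use (5). Except with probability at most $e^{-L}$,

$$
\widehat\mu_n(c)\ \ge\ \theta\widehat\mu_n(c)\ \ge\ \min\{\mu(c),\tau\}-\beta_n\ \ge\ \tau(c-u)-\beta_n. \tag{6}
$$

Rearranging gives $\widehat\psi_n(c)\le u+\beta_n/\tau$. When this holds at every grid point, (3) gives $I_n\le u+(2\beta_n+2\varepsilon)/\tau$.

*Optimism.* A maximizer $c^\star$ in (2) has $\mu(c^\star)=\tau(c^\star-u)\le\tau$. By (4) with $Y=(c^\star-R)^+$, we have $\widehat\psi_n(c^\star)\ge u-\beta_n/\tau$, except with probability at most $e^{-L}$. The function $\widehat\psi_n$ is Lipschitz with constant $1+1/\tau\le2/\tau$. Its value at a grid point within $\varepsilon$ of $c^\star$ is therefore at least $u-(\beta_n+2\varepsilon)/\tau$. Since $u\le1$, (3) gives $I_n\ge u$.

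Summed over all $x$ and $n\le K$, the failure probabilities total at most $ABK(|\mathcal C_\varepsilon|+1)e^{-L}\le\delta$. $\blacksquare$

### B.2. Proof of Theorem 4

Work on the event of Lemma 3. Fix a pair $x$ with $T_x\ge1$, and put $s=\sqrt{L/(\tau T_x)}$. We claim that

$$
\Delta(x)\le\frac{2\varepsilon}{\tau}+5s. \tag{7}
$$

If $s\ge1/5$, this follows from $\Delta(x)\le1$. Otherwise $T_x>25L/\tau>2$, because $L>\log2$. The last play of $x$ then comes after initialization and is based on $n=T_x-1\ge T_x/2$ samples. In that round, $I_n(x)$ is at least the current index of $x^\star$, which is at least $u(x^\star)$. Hence

$$
\Delta(x)\le I_n(x)-u(x)\le\frac{2\varepsilon}{\tau}+\frac{2\beta_n}{\tau}\le\frac{2\varepsilon}{\tau}+4s+\frac83s^2,
$$

and (7) follows because $s<1/5$.

Multiply (7) by $T_x$ and sum over pairs. Since $\sum_xT_x=K$, Cauchy–Schwarz gives

$$
\mathrm{Reg}_\tau(K)\le\frac{2K\varepsilon}{\tau}+5\sqrt{\frac L\tau}\sum_x\sqrt{T_x}\le\frac{2K\varepsilon}{\tau}+5\sqrt{\frac{ABKL}{\tau}}.
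$$

This bound includes the initialization rounds. If they are instead placed before round 1, the same proof applies with $n=T_x$.

Finally, let $\varepsilon=1/K$. Regret is at most $K$, so the first term can be replaced by $\min\{K,2/\tau\}\le\sqrt{2K/\tau}\le2\sqrt{ABKL/\tau}$. This proves the second bound. $\blacksquare$
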